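# The Exact Burn-in Time of Stable Linear Systems: Sharp Concentration of the Covariates Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every stable linear system, we determine how long a trajectory must be for its empirical covariance to match the controllability gramian to relative accuracy $\varepsilon$ with probability $1-\delta$. Up to universal constants, this length is $\varepsilon^{-2}(\kappa+\max_j\tau_j\log(j/\delta))$. Here $\kappa$ is an explicit function of the eigenvalues of the system, and $\tau_j$ is the half-life of its $j$-th canonical correlation. The upper bound holds for sub-gaussian noise, and the lower bound holds for each individual system under Gaussian noise. As a consequence, the Ordinary Least Squares (OLS) estimator attains its optimal rate after a burn-in that is nearly linear in the dimension, however non-normal the system is. We also obtain a test that certifies stability from a minimax optimal number of samples. The proofs rest on a new dimension-free inequality for independent Gaussian vectors whose covariances need not commute.

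## 1 Introduction

Consider the linear system
$$x_0=0,\qquad x_{s+1}=Ax_s+B\eta_{s+1},\tag{1}$$
where $A\in\mathbb R^{d\times d}$ has spectral radius $\rho(A)<1$, the pair $(A,B)$ is controllable, and the noise has identity covariance. Let $X^\top=(x_1,\dots,x_t)$ define the covariates matrix. Let $\Gamma_s=\sum_{k=0}^sA^kBB^\top(A^k)^\top$ and $W_t=\sum_{s<t}\Gamma_s=\mathbb EX^\top X$. We study
$$\Delta_t=\big\|W_t^{-1/2}X^\top XW_t^{-1/2}-I\big\|.$$
When $\Delta_t$ is small, the gramian determines every singular value of $X$. The time needed for this to happen is the *burn-in time*.

Jedra and Proutiere [1] made $\Delta_t$ the centre of their proof that OLS is optimal. For $B=I$, they showed that $\Delta_t\le\varepsilon$ with probability $1-\delta$ once
$$\lambda_{\min}(W_t)\ge C\varepsilon^{-2}\mathcal J(A)^2\big(d+\log(1/\delta)\big),\qquad \mathcal J(A)=\sum_{s\ge0}\|A^s\|.\tag{2}$$
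The factor $\mathcal J(A)^2$ is what restricts their optimality theorem to high accuracy, and it can be exponential in $d$. This raises the question of what the burn-in time really is.

We answer it for every system. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, let $\bar A=\Gamma_\infty^{-1/2}A\Gamma_\infty^{1/2}$, and define
$$\kappa=\max_{|z|=1}\sum_{i=1}^d\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2},\qquad \tau_j=\min\{k\ge1:s_j(\bar A^k)\le1/2\}.$$
The singular values $s_j(\bar A^k)$ are the canonical correlations between two stationary states $k$ steps apart. In particular, $\tau_1$ is a mixing time. Set
$$T(\delta)=\kappa+\max_{1\le j\le d}\tau_j\log(j/\delta).\tag{3}$$
Under Gaussian noise, we prove that the $(1-\delta)$-quantile of $\Delta_t$ is of order $\sqrt{T(\delta)/t}$ for all $t\ge CT(\delta)$. The constants in both directions are universal.

The formula has two notable features. First, by Lemma 3 below,
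$$\kappa\le T(\delta)\le C\kappa\log(d/\delta),\qquad d\le\kappa\le\frac{2d}{1-\rho(A)}.\tag{4}$$
Thus the eigenvalues determine the burn-in time up to one logarithm. Eigenvectors, transient growth and the conditioning of $B$ affect only that logarithm.

Second, the burn-in time is not in general the product of dimension and mixing time. In the table below, $B=I$, $P$ is the cyclic permutation matrix, and $N$ is the nilpotent shift.

| $A$ | order of $T(\delta)$ | length required by (2), $\varepsilon$ constant |
|---|---|---|
| $\rho I$ | $(d+\log(1/\delta))/(1-\rho)$ | $(d+\log(1/\delta))/(1-\rho)$ |
| $\rho P$ | $d+\log(d/\delta)/(1-\rho)$ | $(d+\log(1/\delta))/(1-\rho)$ |
| $2N$ | $d\log(d/\delta)$ | $4^d(d+\log(1/\delta))$ |

The first two systems have the same gramians, the same $\mathcal J(A)$ and the same mixing time.

The proof passes to the frequency domain, where the covariates become independent Gaussian vectors with different covariances. We (i) compare their moments with those of a small i.i.d. matrix, through an inequality for products of traces; and (ii) remove the ambient dimension by a multiscale decomposition.

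**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. Singular values are ordered as $s_1\ge s_2\ge\cdots$. A prime on a random object denotes an independent copy. Complex Gaussian vectors are centered and circularly symmetric. The letters $c,C$ denote positive universal constants that may change from line to line. Finally,
$$\ell=\max_j\tau_j\log(ej),\qquad\Lambda=\kappa+\ell,\qquad T_p=\Lambda+p\tau_1 .$$
For $\delta\le1/2$, the quantities $T(\delta)$ and $T_{\log(1/\delta)}$ agree up to universal factors.

## 2 Related work

Condition (2) is obtained in [1] from the Hanson–Wright inequality and a net of the sphere. Basu and Michailidis [6] use a related argument based on the spectral density. A union bound of this kind charges all $d$ directions for the slowest one. The approach underlies later analyses [4], including the recent CLT-optimal bounds of Zhou and Tu [5]. Han and Li [7] give moment bounds for autocovariance matrices under dependence conditions. Matching bounds are known in special cases, such as independent samples [8] and random Toeplitz matrices [9]. We know of no earlier characterization valid for all systems. The sum defining $\kappa$ is familiar from asymptotic variance formulas for frequency response estimates [10].

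Small-ball and martingale methods [2, 3] need only a lower bound on $X^\top X$ and a crude upper bound. They also cover marginally stable systems. Their error bounds contain log-determinants of gramians, which can be of order $d^2$ for large Jordan blocks. Costa et al. [20] study how temporal correlation limits inference about stability in high dimension.

For independent Gaussian vectors with *diagonal* covariances, sharp inequalities are due to Bandeira and van Handel [11], Latała, van Handel and Youssef [12], and Cai, Han and Zhang [13]. The inequalities of [14] allow arbitrary covariances, but lose powers of the logarithm of the dimension, which we cannot afford. We borrow from [11] the idea of comparing moments with a small i.i.d. matrix, and from [12] the use of blocks of doubly exponential size. For a single trace, the factorization in Lemma 1 is a known device in noncommutative Khintchine inequalities [15]. The new step is its extension to connected products of traces.

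## 3 Main results

We assume that all coordinates of $\eta_1,\eta_2,\dots$ are independent, with mean zero, variance one and $\psi_2$-norm at most $K$.

**Theorem 1 (Burn-in time).** *Let $0<\delta\le1/2$ and $t\ge CT(\delta)$. Then*
$$\mathbb P\Big(\Delta_t>CK^2\sqrt{T(\delta)/t}\Big)\le\delta .$$
*If the noise is Gaussian, then also*
$$\mathbb P\Big(\Delta_t>c\sqrt{T(\delta)/t}\Big)>\delta .$$

Hence, for Gaussian noise and $\varepsilon$ below a universal constant, the first time after which $\mathbb P(\Delta_t>\varepsilon)$ stays at most $\delta$ lies between $cT(\delta)/\varepsilon^2$ and $CT(\delta)/\varepsilon^2$.

We give three applications, proved in Appendices B and C. The first concerns the OLS estimator $A_t=(\sum_{s=1}^tx_{s+1}x_s^\top)(X^\top X)^\dagger$.

**Corollary 1 (OLS).** *Let $B=I$, $\delta\le 1/2$ and $t\ge CK^4T(\delta)$. With probability at least $1-\delta$,*
$$\|(A_t-A)W_t^{1/2}\|\le CK\sqrt{d+\log(1/\delta)}.$$

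This is the rate of [1]. By Lemma 3, $T(\delta)\le C\mathcal J(A)^2(d+\log(1/\delta))/\lambda_{\min}(\Gamma_\infty)$, so up to constants our burn-in never exceeds the one in (2). By (4), it is always $O(d\log(d/\delta)/(1-\rho(A)))$. We do not claim that this burn-in is necessary for OLS itself.

The second application shows that the lower bound is not specific to the empirical covariance.

**Corollary 2 (Estimating the gramian).** *Let the noise be Gaussian, with $A$ and $\Sigma=BB^\top\succ0$ unknown. For any estimators $\hat\Gamma_t$, any neighborhood $\mathcal U$ of $(A,\Sigma)$ consisting of stable systems, and any $\delta\le1/2$,*
$$\liminf_{t\to\infty}\ \sup_{\theta\in\mathcal U}\ \mathbb P_\theta\Big(\big\|\Gamma_\infty^{-1/2}\big(\hat\Gamma_t-\Gamma_\infty(\theta)\big)\Gamma_\infty^{-1/2}\big\|>c\sqrt{T(\delta)/t}\Big)\ge\delta .$$

The third shows that stability can be verified from the data within the burn-in time. Let $r=\lfloor t/(C_0\log(1/\delta))\rfloor$, where $C_0$ is a large universal constant. Let $X_-$ and $X_+$ consist of the first and last $t-r$ rows of $X$. *Declare stability* if $r\ge1$ and
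$$|\langle X_+u,X_-v\rangle|<\tfrac12\|X_+u\|\,\|X_-v\|\quad\text{for all nonzero }u,v\in\mathbb C^d .$$
This says that the largest empirical canonical correlation at lag $r$ is below $1/2$.

**Theorem 2 (Certifying stability).** *Let the noise be Gaussian and $\delta\le1/2$.*

1. *For any $(A,B)$ with $\rho(A)\ge1$ and any $t$, the test declares stability with probability at most $\delta$.*
2. *For any stable controllable pair and $t\ge CT(\delta)$, it declares stability with probability at least $1-\delta$.*
3. *Let $0\le\rho<1$. Any test that satisfies 1, and declares stability with probability at least $1-\delta$ for all controllable pairs with $\rho(A)\le\rho$, needs $t\ge2d\log(1/(4\delta))/(1-\rho)$.*

For $\delta\le1/(8d)$, the minimax sample complexity of certifying stability is therefore of order $d\log(1/\delta)/(1-\rho)$.

## 4 Gaussian Vectors with Different Covariances

The upper bound in Theorem 1 comes from the following result.

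**Theorem 3.** *Let $(y_k)$ be finitely many independent complex Gaussian vectors in $\mathbb C^d$, with covariances $f_k$. Let $0<\mu\le\sigma$, and suppose that:*

- *$\sum_kf_k\preceq\sigma I$, and $\operatorname{tr}f_k\le\mu$ for all $k$;*
- *for each integer $j\ge1$, there is a subspace $L_j$ of codimension less than $j$ such that $v^*f_kv\le\mu/\log(ej)$ for all $k$ and all unit $v\in L_j$.*

*Then $\mathbb E\|\sum_ky_ky_k'^*\|\le C\sqrt{\mu\sigma}$ and $\mathbb E\|\sum_k(y_ky_k^*-f_k)\|\le C\sqrt{\mu\sigma}$.*

For equal covariances, the second hypothesis follows from the first, and we recover the effective-rank bound of [8].

### 4.1 Gaussian chaos

We recall standard facts [17, 21], with $g$ a standard Gaussian vector.

- *Concentration.* If $F\ge0$ is $L$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF+u)\le e^{-u^2/2L^2}$ and $\|F(g)\|_{L^p}\le\mathbb EF+C\sqrt pL$.
- *Domination.* The expectation of a convex function of a centered Gaussian vector increases with its covariance.
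- *Hanson–Wright.* $\mathbb P(\|Qg\|^2\le\frac12\|Q\|_F^2)\le2\exp(-c\|Q\|_F^2/\|Q\|^2)$.
- *Sudakov.* If $n$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ca\sqrt{\log n}$.

Let $q$ be a real-bilinear map with values in a normed space. Rotating $(g,g')$ by $\pi/4$ shows that $q(g,g)-q(g',g')$ has the law of $q(g,g')+q(g',g)$. Therefore
$$\tfrac12\|q(g,g')+q(g',g)\|_{L^p}\le\|q(g,g)-\mathbb Eq(g,g)\|_{L^p}\le2\|q(g,g')\|_{L^p}.\tag{5}$$
In particular, the first conclusion of Theorem 3 implies the second.

### 4.2 Products of traces

Let $w_1,\dots,w_m$ be nonempty words in the letters $1,\dots,r$. Call them *connected* if the bipartite graph joining each word to its letters is connected.

**Lemma 1.** *Let $f_k\succeq0$ be $d\times d$ matrices with $\|f_k\|\le1$, $\|\sum_kf_k\|\le a$ and $\operatorname{tr}f_k\le b$. For connected words,*
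$$\Big|\sum_{k_1,\dots,k_r}\ \prod_{q=1}^m\operatorname{tr}\Big(\prod_{i\in w_q}f_{k_i}\Big)\Big|\le d\,a^rb^{m-1},$$
*where each inner product is taken in the order of the word.*

*Proof.* **Step 1** (One operator product). Order the words so that each $w_q$ with $q\ge2$ shares a letter with an earlier word. Rotate $w_q$ so that this letter comes first, and call this occurrence its *head*. In the earliest word containing a given letter, that letter is not the head. Write every occurrence other than a head as $f_k^{1/2}f_k^{1/2}$.

Give $\mathbb C^{d\times d}$ the Frobenius inner product, and let matrices act on it by left multiplication. Define $\varphi_k:\mathbb C\to\mathbb C^{d\times d}$ by $\varphi_k(1)=f_k^{1/2}$. Then
$$\|\varphi_k\|\le\sqrt b,\qquad\operatorname{tr}(f_kF)=\varphi_k^*F\varphi_k .$$
So for $q\ge2$, the trace of $w_q$ is a scalar-valued product of operators. It starts with $\varphi^*$ and ends with $\varphi$, both carrying the letter of the head, and it has square roots in between.

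A scalar-valued product can be inserted anywhere in another operator product, after tensoring its factors with the identity of the space at that position. Start from the matrix product for $w_1$. For $q=2,\dots,m$, insert the product for $w_q$ between the two square roots of an occurrence of its head letter in an earlier word.

We obtain a product $O_1\cdots O_n:\mathbb C^d\to\mathbb C^d$ whose trace is the summand in the lemma. Each factor depends on one index $k_i$. Each of the $2(m-1)$ factors $\varphi,\varphi^*$ lies between two square roots with the same letter. Hence, for every letter, the leftmost and rightmost factors carrying it are two distinct square roots.

**Step 2** (Summing the indices). For each letter, introduce an auxiliary space with orthonormal basis $(e_k)$. Replace its leftmost factor by $\sum_kO(k)\otimes e_k^\top$, its rightmost factor by $\sum_kO(k)\otimes e_k$, and each of its other factors by $\sum_kO(k)\otimes e_ke_k^\top$. These operators act as the identity on the auxiliary spaces of the other letters.

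The product of the new operators equals $\sum_{k_1,\dots,k_r}O_1\cdots O_n$. The leftmost and rightmost operators of each letter have norm $\|\sum_kf_k\|^{1/2}\le\sqrt a$. The others are block diagonal, with norm at most $1$ for a square root and at most $\sqrt b$ for $\varphi$ or $\varphi^*$. The sum therefore has norm at most $a^rb^{m-1}$, and taking the trace costs a factor $d$. ∎

**Lemma 2.** *Let $y_k$ be independent complex Gaussian vectors in $\mathbb C^d$ whose covariances satisfy $\|f_k\|\le h$, $\sum_kf_k\preceq\sigma I$ and $\operatorname{tr}f_k\le\mu$. For every integer $p\ge1$,*
$$\Big\|\sum_ky_ky_k'^*\Big\|_{L^{2p}}\le Cd^{1/2p}\sqrt{(\mu+ph)(\sigma+\mu+ph)}.$$

*Proof.* By scaling, take $h=1$. Put $a=\lceil\sigma\rceil$, $b=\lceil\mu\rceil$ and $Y=\sum_ky_ky_k'^*$. With $k_{p+1}=k_1$,
$$\operatorname{tr}(YY^*)^p=\sum_{k_1,l_1,\dots,k_p,l_p}\ \prod_{i=1}^p(y_{k_i}'^*y'_{l_i})(y_{l_i}^*y_{k_{i+1}}).$$
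Wick's formula writes the expectation as a sum over pairings of the $y$'s with the $y^*$'s, and of the $y'$'s with the $y'^*$'s. Each pair identifies two indices and contributes a factor $f_k$.

Each pairing thus gives an expression of the form in Lemma 1. Its letters are the classes of identified indices, and its words are the closed loops of matrix products. This pattern depends only on the pairing. It is connected, because consecutive indices in $k_1,l_1,k_2,\dots,l_p$ share an inner product, so their letters belong to a common word.

A pattern with $r$ letters and $m$ words contributes at most $da^rb^{m-1}$ in absolute value. If we use instead $a$ vectors with covariance $I_b$, it contributes exactly $a^rb^m$. So for a $b\times a$ standard complex Gaussian matrix $G$,
$$\mathbb E\operatorname{tr}(YY^*)^p\le\frac db\,\mathbb E\operatorname{tr}(GG'^*G'G^*)^p\le d\,\mathbb E\|GG'^*\|^{2p}.$$
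Given $G'$, the matrix $GG'^*$ has the law of $G_0(G'G'^*)^{1/2}$, where $G_0$ is a $b\times b$ standard complex Gaussian matrix. By concentration, its $L^{2p}$ norm is at most $C(\sqrt b+\sqrt p)(\sqrt a+\sqrt b+\sqrt p)$. ∎

### 4.3 Proof of Theorem 3

Discard the indices with $f_k=0$, and take $L_j=\{0\}$ for $j>d$.

**Step 1** (Scales). Let $D_n=2^{12^n}$. We construct increasing subspaces $E_n$ with $\dim E_n\le D_n$ and orthogonal projections $\Pi_n$. Start with $E_0=\{0\}$ and $E_1=L_{D_0}^\perp$.

Given $E_n$ with $n\ge1$, let $\mathcal I_n$ be the set of indices, not already assigned to an earlier set, for which $\operatorname{tr}(\Pi_nf_k)>\mu/D_n^3$. Put $S_n=\sum_{k\in\mathcal I_n}f_k$. Since $\sum_k\operatorname{tr}(\Pi_nf_k)\le\sigma D_n$, we have $|\mathcal I_n|\le\sigma D_n^4/\mu$. Hence $\operatorname{tr}S_n\le\sigma D_n^4$.

Let $E_{n+1}$ be spanned by $E_n$, by $L_{D_n}^\perp$, and by the eigenvectors of $S_n$ with eigenvalue above $\sigma/D_n^6$. Its dimension is at most $2D_n+D_n^{10}\le D_{n+1}$. Eventually $E_n=\mathbb C^d$, so every index is assigned to some $\mathcal I_n$.

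For $k\in\mathcal I_n$, split $y_k$ into
$$y_k^{(1)}=\Pi_{n-1}y_k,\qquad y_k^{(2)}=(\Pi_{n+1}-\Pi_{n-1})y_k,\qquad y_k^{(3)}=(I-\Pi_{n+1})y_k .$$
Their covariances $f_k^{(i)}$ have trace at most $\mu$.

The matrix $(I-\Pi_{n+1})S_n(I-\Pi_{n+1})$ has norm at most $\sigma/D_n^6$ and trace at most $\sigma D_n^4$. Its Frobenius norm is therefore at most $\sigma/D_n$, and summing over $n$ gives
$$\Big\|\sum_kf_k^{(3)}\Big\|_F\le\sigma.\tag{6}$$
Also $\sum_kf_k^{(2)}\preceq\sigma\sum_n(\Pi_{n+1}-\Pi_{n-1})\preceq2\sigma I$, and $f_k^{(1)}\preceq3(f_k+f_k^{(2)}+f_k^{(3)})$. So $\sum_kf_k^{(i)}\preceq12\sigma I$ for each $i$.

Let $U_i$ be the matrix with columns $y_k^{(i)}$. Put $M_{ij}=\mathbb E\|U_iU_j'^*\|=M_{ji}$ and $M=\max_{i,j}M_{ij}$. It suffices to prove $M\le C\sqrt{\mu\sigma}$. By (5),
$$\mathbb E\|U_j\|^2\le12\sigma+2M.\tag{7}$$

**Step 2** (The term $M_{22}$). Write $U_2U_2'^*=\sum_nY_n$, where $Y_n$ collects the indices in $\mathcal I_n$. The matrix $Y_n$ acts on $E_{n+1}\cap E_{n-1}^\perp$. These spaces are orthogonal for distinct $n$ of the same parity, so $\|U_2U_2'^*\|\le2\max_n\|Y_n\|$.

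The $n$-th space has dimension at most $D_{n+1}$. It lies in $L_{D_{n-2}}$ if $n\ge2$, and in $L_1=\mathbb C^d$ if $n=1$. We may therefore apply Lemma 2 with $p=12^n$ and $h=C\mu/12^n$, which gives $\|Y_n\|_{L^{2p}}\le C_1\sqrt{\mu\sigma}$. Thus
$$\mathbb P\big(\|Y_n\|>uC_1\sqrt{\mu\sigma}\big)\le u^{-2\cdot12^n}.$$
Summing over $n$ and integrating over $u\ge2$ yields $M_{22}\le C\sqrt{\mu\sigma}$.

**Step 3** (The other terms). Let $R=U_i^*U_i-\mathbb EU_i^*U_i$. The matrix $\mathbb EU_i^*U_i$ is diagonal with entries at most $\mu$, so
$$\|U_iU_j'^*\|^2\le\mu\|U_j'\|^2+\|U_j'RU_j'^*\|_F .$$
By Wick's formula, the entries $R_{kl}$ are orthogonal in $L^2$, and $\mathbb E|R_{kl}|^2=\operatorname{tr}(f_k^{(i)}f_l^{(i)})$. Moreover, $\mathbb E\|y_k^{(j)}\|^2\|y_l^{(j)}\|^2\le2\operatorname{tr}f_k^{(j)}\operatorname{tr}f_l^{(j)}$. Together with (7), this gives
$$M_{ij}^2\le\mu(12\sigma+2M)+\sqrt2\,\Big\|\sum_k(\operatorname{tr}f_k^{(j)})f_k^{(i)}\Big\|_F.\tag{8}$$

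If $i=3$, the last norm is at most $\mu\sigma$ by (6).

If $j=1$, the indices in $\mathcal I_1$ contribute nothing. For $k\in\mathcal I_{n+1}$ with $n\ge1$, we have $\operatorname{tr}f_k^{(1)}=\operatorname{tr}(\Pi_nf_k)\le\mu/D_n^3$. The sum over $\mathcal I_{n+1}$ in (8) thus has operator norm at most $12\mu\sigma/D_n^3$ and trace at most $\mu\sigma D_n$. Its Frobenius norm is at most $C\mu\sigma/D_n$, which is summable.

By symmetry, these two cases cover every pair other than $(2,2)$. Hence $M^2\le C\mu\sigma+2\mu M$. Since $\mu\le\sigma$, we conclude that $M\le C\sqrt{\mu\sigma}$. ∎

## 5 The Covariates Matrix in the Frequency Domain

The quantities $\Delta_t$, $\kappa$ and $\tau_j$ are invariant under a change of state coordinates. From now on we take $\Gamma_\infty=I$. Then $\bar A=A$ and $AA^\top+BB^\top=I$, so $\|A^n\|\le2^{-\lfloor n/\tau_1\rfloor}$. Since $W_t=\sum_{s=1}^t(I-A^s(A^s)^\top)$,
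$$(t-2\tau_1)I\preceq W_t\preceq tI.\tag{9}$$

### 5.1 The spectral density

For $|z|=1$, let $f(z)=(zI-A)^{-1}BB^\top(zI-A)^{-*}$, and put $h=\max_z\|f(z)\|$. The next lemma is proved in Appendix A.

**Lemma 3.**

(a) *$f(z)=I+\sum_{n\ge1}\big(\bar z^nA^n+z^n(A^\top)^n\big)$ and $\operatorname{tr}f(z)=\sum_i(1-|\lambda_i|^2)/|z-\lambda_i|^2$.*

(b) *$\tau_1/4\le h\le4\tau_1$ and $h\le\kappa\le dh$.*

(c) *For each $j\ge1$, there is a subspace $L_j\subseteq\mathbb C^d$ of codimension less than $j$ such that $v^*f(z)v\le C\ell/\log(ej)$ for all $z$ and all unit $v\in L_j$.*

(d) *For $j\le d$, every subspace of $\mathbb C^d$ of codimension at most $j/1024$ contains a unit vector $v$ with $\sum_{0\le n\le\tau_j/2}|v^*(A^\top)^nv|\ge\tau_j/32$.*

### 5.2 The periodic trajectory

We use a form of the classical circulant approximation. For $t\ge\tau_1$, define
$$x_0^\circ=(I-A^t)^{-1}x_t,\qquad x_s^\circ=x_s+A^sx_0^\circ .$$
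This sequence obeys the recursion in (1), and $x_t^\circ=x_0^\circ$. Let $X^\circ$ be its covariates matrix.

Put $z_k=e^{2\pi\mathrm ik/t}$ and $f_k=f(z_k)$. The unitary Fourier transform gives
$$\hat x_k:=t^{-1/2}\sum_{s=1}^tz_k^{-s}x_s^\circ=(I-\bar z_kA)^{-1}B\hat\eta_k ,$$
so $\hat x_k$ has covariance $f_k$. Let $\xi$ be the vector of all noise coordinates. Parseval's identity and cyclic stationarity give
$$\|X^\circ\|_F\le\sqrt h\,\|\xi\|,\qquad\sum_kf_k=t\operatorname{Cov}(x_0^\circ)\preceq4tI.\tag{10}$$
For two trajectories, write $S_r(X,X')=\sum_{s=1}^tx_{s+r}x_s'^\top$, with indices taken modulo $t$ in $\{1,\dots,t\}$.

**Lemma 4.** *Let the noise be Gaussian, $p\ge1$ and $t\ge T_p$.*

(a) *$\|X^\circ\|_{L^{2p}}\le C\sqrt t$, and $\|S_r(X^\circ,X^{\circ\prime})\|_{L^p}\le C\sqrt{tT_p}$ for every $r$.*

(b) *Any $n$ consecutive rows of $X$ form a matrix of $L^{2p}$ norm at most $C\sqrt{n+T_p}$.*

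(c) *$\|X^\circ-X\|_{L^{2p}}\le C\sqrt{T_p}$ and $\|X^{\circ\top}X^\circ-X^\top X\|_{L^p}\le CT_p$.*

*Proof.* (a) First assume only $t\ge\Lambda$. Drive the periodic system with the complex noise $(\xi+\mathrm i\tilde\xi)/\sqrt2$, where $\tilde\xi$ is an independent copy of $\xi$. Its Fourier coefficients $y_k$ are independent complex Gaussian vectors with covariances $f_k$. By Lemma 3(a,c) and (10), Theorem 3 applies with $\mu=C\Lambda$ and $\sigma=Ct$.

The sum $\sum_kz_k^ry_ky_k'^*$ has the same law for every $r$. Its conditional expectation given $\xi,\xi'$ is $\frac12S_r(X^\circ,X^{\circ\prime})$. Hence $\mathbb E\|S_r(X^\circ,X^{\circ\prime})\|\le C\sqrt{\Lambda t}$.

By (5) and (10), $\mathbb E\|X^\circ\|^2\le Ct$. Since $\|X^\circ\|$ is $\sqrt h$-Lipschitz in $\xi$,
$$\|X^\circ\|_{L^{2p}}\le C\sqrt{t+p\tau_1}\qquad\text{for every period }t\ge\Lambda.\tag{11}$$
For fixed $\xi'$, the norm of $S_r$ is $\sqrt h\|X^{\circ\prime}\|$-Lipschitz in $\xi$. Its expectation over $\xi$ is $\sqrt h\,\mathbb E\|X^\circ\|$-Lipschitz in $\xi'$. Applying concentration twice bounds its $L^p$ norm by $C\sqrt{\Lambda t}+C\sqrt{ph}\sqrt{t+p\tau_1}$. This proves (a).

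(b) By enlarging the block, assume $n\ge\Lambda$. Put $\Phi_n(u)=(Au,\dots,A^nu)^\top$. In the trajectory of period $2n$, the first $n$ rows equal $\Phi_n(u_0)$ plus a linear function of $\eta_1,\dots,\eta_n$, where
$$u_0=(I-A^{2n})^{-1}\sum_{i=0}^{n-1}A^iB\eta_{2n-i}.$$
This vector is independent of $\eta_1,\dots,\eta_n$, and its covariance is at least $\frac34(\frac45)^2I$. Jensen's inequality, domination and (11) now give
$$\|\Phi_n(u)\|_{L^{2p}}\le C\sqrt{n+p\tau_1}\tag{12}$$
for every centered Gaussian $u$ with covariance at most $4I$.

The first $n$ rows of $X$ equal the periodic matrix of period $n$ minus a term of the form (12). The $n$ rows following time $s$ equal $\Phi_n(x_s)$ plus a copy of the first $n$ rows. This proves (b).

(c) Let $\Phi=X^\circ-X=\Phi_t(x_0^\circ)$. Cut $X$ and $\Phi$ into blocks $X^{(i)},\Phi^{(i)}$, $i\ge0$, of $n=\lceil\Lambda\rceil$ rows, the last possibly shorter. Since $\|A^n\|\le1/2$, we have $\|\Phi^{(i)}\|\le2^{-i}\|\Phi_n(x_0^\circ)\|$. Both claims now follow from (12), part (b), Cauchy–Schwarz and
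$$\|X^{\circ\top}X^\circ-X^\top X\|\le\sum_i\big(2\|X^{(i)}\|\,\|\Phi^{(i)}\|+\|\Phi^{(i)}\|^2\big).\qquad∎$$

## 6 Proof of Theorem 1

Let $Z=X^\top X-W_t$. For $t\ge4\tau_1$, (9) gives $\|Z\|/t\le\Delta_t\le2\|Z\|/t$. We determine the moments of $\|Z\|$.

### 6.1 Upper bound on the moments

We pass to Gaussian noise as in [16]. Write $X=X(\xi)=\sum_i\xi_iX_i$ and $H_{ij}=X_i^\top X_j$, so that
$$Z=\sum_{i\ne j}\xi_i\xi_jH_{ij}+\sum_i(\xi_i^2-1)H_{ii}.$$
By decoupling, the first sum has $L^p$ norm at most $4\|\sum_{i,j}\xi_i\xi_j'H_{ij}\|_{L^p}$.

In a sum with vector coefficients, independent centered variables may be replaced, at the cost of a constant factor, by independent symmetric variables whose tails dominate theirs up to a constant [17, Lemmas 4.6 and 6.3]. We replace $\xi_i$ and $\xi_j'$ by $CKg_i$ and $CKg_j'$. In the second sum we replace $\xi_i^2-1$ by $CK^2g_ig_i'$.

The sum $\sum_ig_ig_i'H_{ii}$ is the average of $\sum_{i,j}g_ig_j'H_{ij}$ over sign changes of the pairs $(g_i,g_i')$, so it has smaller $L^p$ norm. Therefore, for $t\ge T_p$,
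$$\|Z\|_{L^p}\le CK^2\|X(g)^\top X(g')\|_{L^p}\le CK^2\sqrt{tT_p}.\tag{13}$$
The last step writes $X=X^\circ-\Phi$ and uses Lemma 4(a,c).

### 6.2 Lower bound on the moments

Let the noise be Gaussian, $p\ge2$ and $t\ge CT_p$. Put $Z^\circ=X^{\circ\top}X^\circ-\mathbb EX^{\circ\top}X^\circ$.

**Step 1** (Test directions). For $v\in\mathbb C^d$, write $X^\circ v=F_v\xi$ and $Q_v=\operatorname{Re}(F_v^*F_v)$, so that $\|X^\circ v\|^2=\xi^\top Q_v\xi$. The matrix $F_vF_v^*$ is circulant with eigenvalues $v^*f_kv$, and $Q_v\succeq\frac12F_v^*F_v$. For unit $v$, it follows that
$$\|Q_v\|\le\max_kv^*f_kv,\qquad\operatorname{tr}Q_v\le4t,\qquad\|Q_v\|_F^2\ge\tfrac14\sum_k(v^*f_kv)^2 .$$
By (5),
$$\|Z^\circ\|_{L^p}\ge\Big\|\sup_{\|v\|=1}|g^\top Q_vg'|\Big\|_{L^p}.\tag{14}$$

Let $c_n=t^{-1}\sum_k\bar z_k^n\,v^*f_kv$. For $0\le n\le\tau_j/2$, Lemma 3(a) gives
$$|c_n-v^*(A^\top)^nv|\le2\sum_{i\ge0}\|A^{\lceil t/2\rceil+it}\|\le1/64 .$$
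There are at most $\tau_j$ such values of $n$. For the vector in Lemma 3(d), we thus have $\sum_{0\le n\le\tau_j/2}|c_n|\ge\tau_j/64$. By Cauchy–Schwarz and Parseval, every subspace of codimension at most $j/1024$ contains a unit vector $v$ with
$$\|Q_v\|_F^2\ge c_0\tau_jt,\qquad c_0=2^{-14}.\tag{15}$$

**Step 2** (The term $p\tau_1$). Conditioning on $g'$ gives $\|g^\top Qg'\|_{L^p}\ge c\sqrt p\,\|Q\|_F$. Hence (14) and (15), with $j=1$, yield
$$\|Z^\circ\|_{L^p}\ge c\sqrt{p\tau_1t}.\tag{16}$$

**Step 3** (The term $\ell$). Choose $j$ with $\ell=\tau_j\log(ej)$. If $j$ is below a universal constant, then $\ell\le C\tau_1$ and (16) suffices. Otherwise, let $n=\lceil\sqrt j\rceil$. We select unit vectors $v_1,\dots,v_n$ in the subspace $L_n$ of Lemma 3(c), one at a time. Each of them satisfies $\|Q_{v_\alpha}\|\le C\tau_j$.

For a vector $v_\alpha$ already selected, $v\mapsto\operatorname{tr}(Q_vQ_{v_\alpha})$ is a positive semidefinite Hermitian form. By (10), $\sum_iQ_{e_i}\preceq hI$, so this form has trace at most $4ht\le16\ell t$. It is therefore at most $c_0\tau_jt/2$ on the unit vectors of a subspace of codimension at most $C\log(ej)$.

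Intersect $L_n$ with these subspaces for all previously selected vectors. The intersection has codimension at most $C\sqrt j\log(ej)\le j/1024$. We can thus choose the next vector in it so that (15) holds. For $\alpha\ne\beta$, we obtain
$$\|Q_{v_\alpha}-Q_{v_\beta}\|_F^2\ge c_0\tau_jt,\qquad\|Q_{v_\alpha}-Q_{v_\beta}\|\le C\tau_j .$$
By Hanson–Wright, the inequality $\|(Q_{v_\alpha}-Q_{v_\beta})g'\|^2\ge c_0\tau_jt/2$ holds for all pairs with probability at least $1-2n^2e^{-ct/\tau_j}$. This probability is at least $1/2$, because $t\ge C\tau_j\log(ej)$. Sudakov's inequality, applied conditionally on $g'$ in (14), gives
$$\|Z^\circ\|_{L^p}\ge c\sqrt{\tau_jt\log n}\ge c\sqrt{\ell t}.$$

**Step 4** (The term $\kappa$). We have $Z^\circ=\sum_k(\hat x_k\hat x_k^*-f_k)$ and $\hat x_{-k}=\overline{\hat x_k}$. Wick's formula gives
$$\mathbb E(Z^\circ)^2=\sum_k(\operatorname{tr}f_k)f_k+\sum_kf_k\bar f_k .$$
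The second sum has norm at most $\|\sum_kf_k^2\|\le4ht$.

Let $z_\star$ attain the maximum defining $\kappa$, and let $\lambda$ be an eigenvalue nearest to $z_\star$. Put $\gamma=1-|\lambda|$. Since $|\lambda|^{\tau_1}\le1/2$, we have $\gamma\ge1/(2\tau_1)$. At least $t\gamma/4$ of the points $z_k$ therefore satisfy $|z_k-\lambda|\le2\gamma$. For these points and every $i$,
$$|z_k-\lambda_i|\le2\gamma+|\lambda-z_\star|+|z_\star-\lambda_i|\le4|z_\star-\lambda_i|,$$
so $\operatorname{tr}f_k\ge\kappa/16$.

Let $w$ be a unit vector with $w^*A=\lambda w^*$. At the same points, $w^*f_kw=(1-|\lambda|^2)/|z_k-\lambda|^2\ge1/(4\gamma)$. Hence
$$\mathbb E\|Z^\circ\|^2\ge w^*\mathbb E(Z^\circ)^2w\ge t\kappa/256-16\tau_1t .$$
Combined with (16) for $p=2$, this gives $\|Z^\circ\|_{L^2}\ge c\sqrt{\kappa t}$.

Steps 2–4 show that $\|Z^\circ\|_{L^p}\ge c\sqrt{tT_p}$. Lemma 4(c) gives $\|Z-Z^\circ\|_{L^p}\le CT_p$. After increasing the constant in $t\ge CT_p$, we obtain
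$$\|Z\|_{L^p}\ge c\sqrt{tT_p}.\tag{17}$$

### 6.3 Concluding steps

The upper bound in Theorem 1 follows from (13) and Markov's inequality with $p=\max\{1,\log(1/\delta)\}$.

For Gaussian noise, (13) and (17) give $\|Z\|_{L^{2p}}\le C\|Z\|_{L^p}$. The Paley–Zygmund inequality, applied to $\|Z\|^p$, yields
$$\mathbb P\big(\|Z\|>\tfrac12\|Z\|_{L^p}\big)>e^{-C_2p}$$
for a universal $C_2$. If $\delta\le e^{-2C_2}$, take $p=\log(1/\delta)/C_2$ and use (17).

For larger $\delta\le1/2$, the quantity $T(\delta)$ is comparable to $T_2$. The Carbery–Wright inequality [18, Theorem 8] states that a Gaussian polynomial $Z$ of degree two, with values in a normed space, satisfies $\mathbb P(\|Z\|\le\theta\|Z\|_{L^2})\le C\sqrt\theta$. Choose $\theta$ so that this is less than $1/2$, and use (17) with $p=2$. ∎

## Appendix A. Proof of Lemma 3

(a) Put $R=(I-\bar zA)^{-1}$. Then $f(z)=R(I-AA^\top)R^*=R+R^*-I$. Expanding $R$ gives the series, and taking traces gives the second formula.

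(b) By (a), $h\le2\sum_{n\ge0}\|A^n\|\le4\tau_1$. Averaging $f^2\preceq hf$ over the unit circle gives $\sum_{n\ge0}A^n(A^\top)^n\preceq hI$. Since $A$ is a contraction, some unit vector $u$ satisfies $\|(A^\top)^nu\|>1/2$ for all $n<\tau_1$. Hence $h\ge\tau_1/4$. The bounds on $\kappa$ follow from $\kappa=\max_z\operatorname{tr}f(z)$.

(c) Let $r=\lfloor\sqrt j\rfloor$. If $r>d$, take $L_j=\{0\}$. Otherwise let $k=\tau_r$, and let $U$ be the span of the top $r-1$ left singular vectors of $A^k$. Define
$$L_j=\{v:(A^\top)^{ik}v\perp U\text{ for }0\le i<r\}.$$
Its codimension is at most $r(r-1)<j$. A unit vector $v\in L_j$ satisfies $\|(A^\top)^{ik}v\|\le2^{-i}$ for $i\le r$. Using $\tau_r\le\ell/\log(er)$ and $\tau_1\le\ell$, we get
$$v^*f(z)v\le2\sum_{n\ge0}\|(A^\top)^nv\|\le4\tau_r+4\cdot2^{-r}\tau_1\le C\ell/\log(ej).$$

(d) Let $k=\tau_j$, and let $\Pi$ be the orthogonal projection onto the given subspace. Since $s_j(A^{k-1})>1/2$, there are $j$ orthonormal vectors $u$ with $\|(A^\top)^iu\|\ge1/2$ for all $i<k$. Choose $u$ uniformly among them. Independently, choose $z$ uniformly on the unit circle, and put $y=\sum_{i=0}^{k-1}(zA^\top)^iu$. Then
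$$\mathbb E\|y\|^2\le k,\qquad\mathbb E\|(I-\Pi)y\|^2\le\frac1j\sum_{i<k}\|(I-\Pi)(A^\top)^i\|_F^2\le\frac k{1024}.$$
For $0\le n\le k/2$,
$$\mathbb E\,y^*(zA^\top)^ny=\sum_{i=n}^{k-1}\mathbb E\|(A^\top)^iu\|^2\ge k/8 .$$
Replacing $y$ by $\Pi y$ changes this expectation by at most $2\,\mathbb E\big[\|y\|\,\|(I-\Pi)y\|\big]\le k/16$. There are more than $k/2$ values of $n$, so
$$\mathbb E\sum_{0\le n\le k/2}\big|(\Pi y)^*(A^\top)^n\Pi y\big|>\frac{k^2}{32}\ge\frac k{32}\,\mathbb E\|\Pi y\|^2 .$$
Some nonzero realization of $\Pi y$, once normalized, has the required property. ∎

## Appendix B. Proofs of the corollaries

**Corollary 1.** Let $E^\top=(\eta_2,\dots,\eta_{t+1})$ and $V=X^\top X$. We follow the argument of [1]. By the self-normalized bound [1, Corollary 1], for any fixed $S\succ0$, with probability at least $1-\delta/2$,
$$\|(V+S)^{-1/2}X^\top E\|^2\le CK^2\log\Big(\frac{2\cdot5^d\det((V+S)S^{-1})^{1/2}}{\delta}\Big).$$
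Take $S=W_t$. By Theorem 1, $\frac12W_t\preceq V\preceq\frac32W_t$ with probability at least $1-\delta/2$. On both events, the determinant is at most $(5/2)^d$ and $V+S\preceq3V$. Since $A_t-A=E^\top XV^{-1}$,
$$\|(A_t-A)W_t^{1/2}\|\le\sqrt2\,\|V^{-1/2}X^\top E\|\le CK\sqrt{d+\log(1/\delta)}.\qquad∎$$

**Corollary 2.** The stable Gaussian autoregression with $\Sigma\succ0$ is locally asymptotically normal, and its maximum likelihood estimator $(\hat A,\hat\Sigma)$ is asymptotically efficient. The normal equations give
$$V=\hat A(V-x_tx_t^\top)\hat A^\top+t\hat\Sigma .$$
So $V/t$ solves the Lyapunov equation of $(\hat A,\hat\Sigma)$ up to an error $O_{\mathbb P}(1/t)$. It is therefore an asymptotically efficient estimator of $\Gamma_\infty$.

Let $G$ be the Gaussian limit of $\sqrt t\,\Gamma_\infty^{-1/2}(V/t-\Gamma_\infty)\Gamma_\infty^{-1/2}$. Then $\sqrt t\,\Delta_t$ converges in law to $\|G\|$. After halving $c$, Theorem 1 gives $\mathbb P(\|G\|>c\sqrt{T(\delta)})\ge\delta$.

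The local asymptotic minimax theorem [19, Theorem 3.11.5] states that, for a loss with closed symmetric convex sublevel sets, the local asymptotic risk of any estimator is at least the expected loss of $G$. Apply it to the loss $\mathbf 1\{\|\cdot\|>c\sqrt{T(\delta)}\}$. ∎

## Appendix C. Proof of Theorem 2

**Part 1.** We may assume $r\ge1$. Let $w\ne0$ satisfy $w^*A=\lambda w^*$ with $|\lambda|\ge1$, and put $y_s=w^*x_s$. If $w^*B=0$, then $y\equiv0$ and the test does not declare stability. Otherwise normalize $\|w^*B\|=1$, and let $\nu^2=\sum_{i<r}|\lambda|^{2i}$. Write $y_\pm=X_\pm\bar w$.

The vector $e=y_+-\lambda^ry_-$ is a moving average of the noise. It satisfies $\mathbb E\|e\|^2\le t\nu^2$ and is $\sqrt r\,\nu$-Lipschitz in the noise. Hence $\|e\|\le2\sqrt t\,\nu$, except with probability $e^{-t/2r}$.

Fix a large universal integer $R$, and cut time into $M=\lfloor t/(2Rr)\rfloor$ blocks of length $2Rr$. Condition on the past before a block. Since $|\lambda|\ge1$, each $y_s$ in the second half of the block has conditional variance at least $R\nu^2$. So $|y_s|^2\ge R\nu^2/8$ with conditional probability at least $1/2$. With conditional probability at least $1/3$, this inequality holds for at least a quarter of these $Rr$ indices.

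By the Azuma–Hoeffding inequality, at least $M/6$ blocks have this property, except with probability $e^{-M/18}$. In that case $\|y_+\|^2\ge cRt\nu^2$.

Choose $R$ so that the two bounds imply $\|e\|\le\frac12\|y_+\|$. Then $|\langle y_+,y_-\rangle|\ge\frac{\sqrt3}2\|y_+\|\,\|y_-\|$, and the test does not declare stability. Since $t/r\ge C_0\log(1/\delta)$, the exceptional probabilities sum to at most $\delta$ when $C_0$ is large.

**Part 2.** The test is invariant under changes of coordinates, so take $\Gamma_\infty=I$. Write $T=T(\delta)$. For $t\ge CT$, we have $10\tau_1\le r\le t/2$. Lemma 3(a) then gives
$$\|\mathbb ES_r(X^\circ,X^\circ)\|=\Big\|\sum_kz_k^rf_k\Big\|\le t/8 .$$
By (5), (9), (13), Lemma 4 and Markov's inequality, the following hold together with probability at least $1-\delta$, with constants independent of $C_0$:

- $\|S_r(X,X)\|\le t/8+C\sqrt{tT}$;
- $X^\top X\succeq(t-C\sqrt{tT})I$;
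- the first $r$ rows and the last $r$ rows of $X$ each have squared operator norm at most $C(r+T)$.

The matrix $X_+^\top X_-$ differs from $S_r(X,X)$ by the product of these two end blocks. Choose $C_0$ large, and then $t/T$ large. We obtain $\|X_+^\top X_-\|\le t/4$ and $X_\pm^\top X_\pm\succeq\frac34tI$. The largest canonical correlation is thus at most $1/3$.

**Part 3.** Take a controllable system with a single noise input and all eigenvalues equal to $\rho$, in coordinates where $\Gamma_\infty=I$. Let $u=(I-A)^{-1}B$. By Lemma 3(a), $\|u\|^2=d(1+\rho)/(1-\rho)$.

The matrix $\tilde A=A+Bu^\top/\|u\|^2$ satisfies $\tilde Au=u$, so it is not stable. The Kullback–Leibler divergence between the laws of the two trajectories is
$$\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{\tilde A})=\frac1{2\|u\|^4}\sum_{s<t}\mathbb E_A(u^\top x_s)^2\le\frac t{2\|u\|^2}.$$
By the Bretagnolle–Huber inequality, a test with both error probabilities at most $\delta$ requires $\mathrm{KL}\ge\log(1/(4\delta))$. This gives the claimed bound. ∎
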